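\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Reg}{\mathcal R_\pi^{\mathcal F}(T)}
\newcommand{\wk}[1]{\|#1\|_{\mathrm w}}

\title{The Optimal Gap-Free Regret for Multi-Armed Bandit Problems\\ with a Bounded Moment Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the heavy-tailed multi-armed bandit (MAB) model of Liu, Zheng and Zhou, the player knows a bound $C$ on the standardized ratio of the $p$-th and $q$-th central moments, but not the reward scale $\sigma$. They leave open whether the gaps $\Delta_i$ can be removed from their worst-case regret bound. We determine how far this can be done. For guarantees of the form $A\sigma+B\sum_i\Delta_i$, we prove a lower bound on $A$ in terms of $B$ and give a UCB policy that attains it up to a factor depending only on $p$ and $q$. For fixed $C$, the best coefficient has order
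$K^{1-1/r}T^{1/r}+T\rho^B$,
where $r=\min\{p,2\}$ and $1-\rho$ is the smallest positive Bernoulli parameter that the ratio bound allows. Hence $(1-1/r)\log(T/K)/\log(1/\rho)+O(1)$ pulls per arm are necessary and sufficient for the minimax rate. Below this threshold we also find the exact leading constant. Finally, when $p$, $q$ and $C$ are unknown, we show that every policy is matched, on all of these classes at once, by a member of one two-parameter family.
\end{abstract}

\section{Introduction}
A multi-armed bandit (MAB) is the simplest model in which a player pays for information with reward. There are $K\ge2$ independent arms. Arm $i$ produces i.i.d.\ rewards $X_{i,1},X_{i,2},\dots$ with an unknown distribution $F_i$ and mean $\theta_i$. At each of $T$ time steps, a possibly randomized policy $\pi$ selects one arm using the rewards seen so far. Let $s_i(T)$ be the number of pulls of arm $i$. The regret on the instance $\cF=(F_1,\dots,F_K)$ is
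\[
\Reg=\sum_i\Delta_i\,\E[s_i(T)],\qquad \Delta_i=\max_j\theta_j-\theta_i .
\]

The logarithmic bounds of Lai and Robbins \cite{LR} and of the upper confidence bound (UCB) policies \cite{ACF} say nothing when the gaps are very small. Gap-free bounds cover that case, and for rewards in $[0,1]$ their optimal order is $\sqrt{KT}$ \cite{ACFS,AB}. An unknown reward scale adds a difficulty. An arm that has returned the same poor reward many times may still be the best one, because of a large reward that has not appeared yet. The player must decide how long to sample such an arm, and each pull costs its full gap. This paper finds what those pulls buy.

\subsection{Gap-Free Regret in Heavy-Tailed MAB Models}
For a distribution with mean $\theta$, write $\sigma_k=(\E|X-\theta|^k)^{1/k}$. Let $\cH=\cH(p,q,C)$ be the class of distributions, point masses included, with
\begin{equation}\label{eq:class}
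\sigma_p^p\le C\,\sigma_q^p<\infty .
\end{equation}
Throughout, $1\le q<p<\infty$ and $C\ge2$. Lattimore \cite{Lat} studied the kurtosis case $(p,q)=(4,2)$, and Liu, Zheng and Zhou \cite{LZZ} introduced the general case with $q>1$. With $\alpha=(1-1/q)(1-q/p)$, the latter state a worst-case bound of order
\begin{equation}\label{eq:LZZ}
(\log T)^{\alpha}\,T^{1-\alpha}\Big[K^{\alpha}+\sum_{i:\Delta_i>1}\Delta_i^2\Big],
\end{equation}
with a constant depending on the class and the scale. They propose removing the gaps from it as future work.

The gaps cannot disappear altogether, since a noiseless arm has to be tried at least once. The natural goal is a bound that rescales with the rewards:
\begin{equation}\label{eq:goal}
\Reg\le A\sigma+B\sum_i\Delta_i\quad\text{for all }\cF\in\cH^K,\qquad \sigma:=\max_i\sigma_q(F_i).
\end{equation}
We call the positive integer $B$ the \emph{burn-in}. Let $A(\pi,B)$ be the least $A\ge0$ for which \eqref{eq:goal} holds, or $+\infty$ if there is none. Let $A^*(B)=\inf_\pi A(\pi,B)$, where the policy may know $K,T,B,p,q$ and $C$. We use the notation
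\[
n=T/K,\qquad r=\min\{p,2\},\qquad \bar q=\min\{q,2\},\qquad \gamma=1/q-1/p .
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $p$ and $q$. With a subscript $C$, the constants may also depend on $C$.

Theorem~\ref{thm:main} determines $A^*(B)$ up to such constants, uniformly in $K$, $T$, $C$ and $B\le n/8$. The coefficient decreases polynomially in $B$ until $B$ reaches about $C^{q/(p-q)}$. It then decreases geometrically, with a ratio that we identify exactly, until it reaches the rate of a player who knows the scale. Theorem~\ref{thm:exact} gives the leading constant in the geometric phase. Theorem~\ref{thm:unknown} treats unknown $p$, $q$ and $C$.

\subsection{Related Work}
When a bound on a moment of order $r\in(1,2]$ is known, Bubeck, Cesa-Bianchi and Lugosi \cite{BCL} proved the lower bound $K^{1-1/r}T^{1/r}$ and Wei and Srivastava \cite{WS} attained it. Agrawal, Juneja and Koolen \cite{AJK} obtained the optimal logarithmic constant. Without prior knowledge, consistent policies cannot have logarithmic regret \cite{ANKJ}.

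The closest results concern an unknown scale. For bounded rewards of unknown range, Hadiji and Stoltz \cite{HS} showed that the product of the gap-free and gap-dependent rates is at least of order $T$. Genalti et al.\ \cite{GMGM} showed that adapting to an unknown moment bound or order has a cost. Genalti and Metelli \cite{GM} found the resulting polynomial trade-off up to logarithmic factors, including a pairwise lower bound for unknown orders. These papers impose no moment ratio.

Do and Nguyen \cite{DN} assume a one-sided visibility condition on events of probability at most $\eta$. Their policy has burn-in $(40+50/\eta)\log T$ and loses a logarithmic factor in the gap-free term. By comparing a point mass with Bernoulli distributions, they show that subpolynomial regret needs a coefficient of at least $1/\log\frac1{1-\eta}$ in place of $40+50/\eta$.

Our lower bounds use that comparison, the rare-reward argument of \cite{HS}, and the change of measure of \cite{ACFS,BCL}. Our policy estimates the scale from a pilot sample, as in Stein's procedure \cite{Stein}. Its bonus is proportional to $1/s$, as in \cite{SZZ}, and we analyze it through the lowest value of an index, as in \cite{AB}. Lower tails of empirical moments under moment equivalence are well studied (see, e.g., \cite{Oli}). The main new tool is a lower-tail inequality with the exact exponential rate (Lemma~\ref{lem:ball}). A constant-factor loss in that rate would cost a power of $T/K$ in the regret.

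The table compares the results. The papers normalize the scale differently, and the entry for \cite{Lat} is read off from its gap-dependent bound.

\begin{center}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|}
\hline
Papers & Gap-free term & Burn-in & Assumption\\\hline
\cite{BCL,WS} & $\Theta(K^{1-1/r}T^{1/r})$ & -- & known moment bound\\\hline
\cite{HS,GM} & \multicolumn{2}{c|}{polynomial trade-off} & unknown range or moment bound\\\hline
\cite{Lat} & $O(\sqrt{KT\log T})$ & $O(C\log T)$ & kurtosis at most $C$\\\hline
\cite{LZZ} & $O((K\log T)^\alpha T^{1-\alpha})$ & see \eqref{eq:LZZ} & \eqref{eq:class}\\\hline
\cite{DN} & $O((K\log T)^{1-1/r}T^{1/r})$ & $(40+50/\eta)\log T$ & visibility at level $\eta$\\\hline
This paper & $\Theta(K^{1-1/r}T^{1/r}+T\rho^B)$ & any $B\le n/8$ & \eqref{eq:class}, shown for fixed $C$\\\hline
\end{tabular}}
\end{center}

\section{Reward Distributions with a Known Moment Ratio}
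\subsection{The Lower Bounds}
The answer is expressed through the most lopsided Bernoulli distribution in the class.

\begin{definition}
For $0<\epsilon\le1/2$, let
\[
b_k(\epsilon)=\big[\epsilon(1-\epsilon)^k+(1-\epsilon)\epsilon^k\big]^{1/k},\qquad
\phi(\epsilon)=\frac{b_p(\epsilon)}{b_q(\epsilon)},\qquad \psi(\epsilon)=\frac{\epsilon}{b_q(\epsilon)} .
\]
Let $\epsilon_*$ solve $\phi(\epsilon_*)^p=C$. Put $\rho=1-\epsilon_*$ and $N=1/\epsilon_*$, and define
\[
\omega(n)=n^{1/r-1}\min\{n,N\}^{1/\bar q-1/r},\qquad h(B)=\min\{B,N\}^{1/q-1}\rho^B .
\]
\end{definition}

\begin{lemma}\label{lem:basic}
The function $\phi$ decreases strictly from $+\infty$ to $1$, so $\epsilon_*\in(0,1/2)$ is well defined. Moreover, $C^{q/(p-q)}\le N\le2^{1/\gamma}C^{q/(p-q)}$, and every distribution in $\cH$ satisfies
\begin{equation}\label{eq:interp}
\sigma_k\le N^{1/j-1/k}\sigma_j\qquad(1\le j\le q,\ \ j\le k\le p).
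\end{equation}
\end{lemma}

The first lower bound starts from the noiseless instance $\cF_0=(\delta_1,\delta_0,\dots,\delta_0)$.

\begin{lemma}\label{lem:hidden}
Suppose that $B\le T$ and that $\pi$ has regret at most $(K-1)B$ on $\cF_0$. Then there is an arm $i\ge2$ with the following property. For all $\epsilon\in[\epsilon_*,1/2]$ and $x>1/\epsilon$, replacing $F_i$ by $(1-\epsilon)\delta_0+\epsilon\delta_x\in\cH$ makes the regret at least
\[
(\epsilon x-1)(T-B)(1-\epsilon)^B .
\]
Consequently,
\begin{equation}\label{eq:hidden}
A^*(B)\ge T\,\psi(\epsilon)\big[(1-\epsilon)^B-B/n\big]\qquad(\epsilon_*\le\epsilon\le1/2).
\end{equation}
\end{lemma}

All gaps in the modified instance are at most $\sigma$, because $b_q(\epsilon)\ge\epsilon$. The obstruction therefore does not come from the linear form of \eqref{eq:goal}. It applies to any policy that is required to do well on $\cF_0$ and on instances whose gaps are below the noise level.

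The second lower bound is the cost of separating close means inside $\cH$.

\begin{lemma}\label{lem:close}
If $B\le n/8$, then $A^*(B)\gtrsim T\omega(n)$.
\end{lemma}

\subsection{The Two-Stage UCB Policy}
We now show that there is no other obstruction. Let $\overline X_{i,s}$ be the mean of the first $s$ rewards of arm $i$.

\begin{definition}
Given a burn-in $B$, an order $l\in[1,2]$ and a multiplier $\Lambda>0$, let
\[
W_i=\Big(\sum_{j=1}^B|X_{i,j}-X_{i,1}|^l\Big)^{1/l},\qquad
\Gamma_i=\Lambda B^{-1/l}W_i,\qquad
U_i(s)=\overline X_{i,s}+\frac{\Gamma_i}{s}\quad(s\ge B).
\]
\end{definition}

\begin{algorithm}[H]
\caption{The Two-Stage UCB Policy $\pi(B,l,\Lambda)$}
Pull each arm $B$ times, compute $\Gamma_i$, and set $s_i\leftarrow B$ for $1\le i\le K$\;
\For{$t\leftarrow KB+1$ \KwTo $T$}{
Pull an arm $i$ that maximizes $U_i(s_i)$, and set $s_i\leftarrow s_i+1$\;}
\end{algorithm}

\medskip
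The danger for this policy is a pilot sample that shows almost no spread. The next lemma bounds the probability of that event. We omit the arm index when only one arm is involved.

\begin{lemma}\label{lem:ball}
Let $F\in\cH$ have $\sigma_q>0$, and let $l\le q$. For every $w>0$,
\[
\PP(W\le w)\le2e\,\rho^B\exp\bigg(\frac{12B}{N}\sqrt{\frac{w}{\gamma\,\sigma_qN^{1/q}}}\bigg).
\]
\end{lemma}

The factor $\rho^B$ is sharp, since the Bernoulli distribution with parameter $\epsilon_*$ has $\PP(W=0)\ge\rho^B$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
For all $K\ge2$, $C\ge2$ and $1\le B\le n/8$,
\[
A^*(B)\asymp T\big[\omega(n)+h(B)\big],
\]
with constants depending only on $p$ and $q$. The upper bound is attained by $\pi(B,\bar q,n\omega(n))$.
\end{theorem}

For $B\le N$, the right-hand side has order $K^{1-1/\bar q}T^{1/\bar q}+TB^{1/q-1}$, which does not involve $C$. The ratio bound is thus of no use to a player whose burn-in is below $C^{q/(p-q)}$. This branch is a central-moment counterpart of the trade-offs in \cite{HS,GM}, with no logarithmic factor. For $B>N$, each further pull multiplies $h(B)$ by exactly $\rho$.

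For a fixed class, the theorem reads
\begin{equation}\label{eq:Bc}
A^*(B)\asymp_C K^{1-1/r}T^{1/r}\big(1+\rho^{B-B_c}\big),\qquad
B_c:=\Big(1-\frac1r\Big)\frac{\log(T/K)}{\log(1/\rho)} .
\end{equation}
The minimax rate is therefore attainable if and only if $B\ge B_c-O(1)$. Its exponent does not depend on $q$.

The upper bound rests on two further lemmas. Define
\[
S_i(s)=\sum_{j\le s}(X_{i,j}-\theta_i),\qquad S_i^*=\max_{s\le s_i(T)}|S_i(s)|,\qquad Z_i=\sup_{s\ge B}\big(\theta_i-U_i(s)\big)_+ .
\]
For a nonnegative random variable $Z$, let $\wk Z=\sup_{z>0}z\,\PP(Z>z)$. This can be smaller than $\E Z$ by a logarithmic factor for our indices. Using the two best arms together shows that it suffices.

\begin{lemma}\label{lem:regret}
Order the arms so that $\theta_1\ge\theta_2\ge\dots\ge\theta_K$. Suppose that $\wk{Z_1},\wk{Z_2}\le a$. Suppose also that $Z_1\le\xi+\zeta$, where $\xi,\zeta\ge0$ depend only on the rewards of arm $1$ and $\wk\zeta\le a'$. Then the two-stage policy satisfies
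\[
\Reg\le B\sum_i\Delta_i+2\sum_i\E[\Gamma_i+S_i^*]+T\big(\E\xi+7\sqrt{aa'}\big).
\]
In particular, the last term can be replaced by $7Ta$.
\end{lemma}

\begin{lemma}\label{lem:core}
Consider one arm with $\sigma_l>0$, where $1\le l\le r$. Let $u>l$ and $1\le M<B$, put $\tau=\sigma_lM^{1/l}$, and assume that
\begin{equation}\label{eq:hyp}
\sigma_k^k\le\tau^k/M\qquad\text{for }k\in\{r,u\}.
\end{equation}
Let $m=B/M$ and $G=\{W\le\tau/(16m^3)\}$. Then $\PP(G)\le e^{-cm}$. Moreover, $Z\le\xi+\zeta$ for nonnegative functions $\xi,\zeta$ of the rewards of this arm with
\[
\xi\le\I_G\min\Big\{\frac{c'\tau}{M},\,(\theta-\overline X_B)_+\Big\},\qquad
\wk\zeta\le c'\bigg[\frac{\tau^r}{M(\Lambda\sigma_l)^{r-1}}+\frac\tau M\Big(m^{1/r-1}\PP(G)+e^{-4m}\Big)\bigg].
\]
The constants $c\in(0,1]$ and $c'$ depend only on $l$, $r$ and $u$.
\end{lemma}

\subsection{Further Analysis and Comparison}
Below the threshold $B_c$, the lower bound \eqref{eq:hidden} is exact to first order.

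\begin{theorem}\label{thm:exact}
Fix $p$, $q$ and $C$. Along any sequence of $(K,T,B)$ with $B\to\infty$ and $B_c-B\to\infty$,
\[
A^*(B)=(1+o(1))\,\psi(\epsilon_*)\,T\rho^B ,
\]
and the policy of Theorem~\ref{thm:main} attains this value.
\end{theorem}

\emph{Case 1.} Suppose that $q\ge2$. The policy of Theorem~\ref{thm:main} is then $\pi(B,2,\sqrt n)$. For a given burn-in it uses none of $p$, $q$ and $C$, and it attains
\[
A^*(B)\asymp\sqrt{KT}+T\min\{B,N\}^{1/q-1}\rho^B
\]
on all of these classes simultaneously.

\emph{Case 2.} Suppose that $(p,q)=(4,2)$, so that $C$ bounds the kurtosis. Then $\epsilon_*(1-\epsilon_*)=1/(C+3)$, which gives
\[
\rho=\frac12\bigg(1+\sqrt{\frac{C-1}{C+3}}\bigg),\qquad \psi(\epsilon_*)=\sqrt{\frac{1-\rho}{\rho}} .
\]
For the Gaussian value $C=3$, we have $\rho\approx0.789$ and $B_c\approx2.11\log(T/K)$. This burn-in gives a gap-free term of order $\sigma\sqrt{KT}$, whereas \eqref{eq:LZZ} grows at least as $T^{3/4}$. With half of this burn-in, every policy has $A\gtrsim K^{1/4}T^{3/4}$.

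For $q\le2$, the exponent of $T$ in \eqref{eq:LZZ} always exceeds the optimal exponent $1/r$. On the other hand, \eqref{eq:LZZ} cannot hold when $\alpha>1/2$, for example at $(p,q)=(15,4)$. The instances behind Lemma~\ref{lem:close} then have bounded scale and gaps below $1$, and they force regret of order $\sqrt{KT}$. The discrepancy arises because Lemma~1 of \cite{LZZ} uses the median-of-means bound of \cite{BCL} at orders above $2$, where it is not valid.

Our policy does not have logarithmic regret on each fixed instance, but for $B\le B_c+O(1)$ no policy satisfying \eqref{eq:goal} does. Indeed, fix $K$ and let $B\le\lambda\log T/\log(1/\rho)$ with $\lambda<1$. Lemma~\ref{lem:hidden}, with $\epsilon=\epsilon_*$ and $x=2N$, gives regret at least $T^{1-\lambda}/2$ on one of $K-1$ fixed instances for all large $T$. Logarithmic regret thus needs asymptotically at least $r/(r-1)$ times the burn-in that the minimax rate needs.

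\section{Reward Distributions with an Unknown Moment Ratio}
It is remarked in \cite{LZZ} that the player need not know $p$ and $q$. For gap-free regret, the next theorem describes what is possible without knowing $p$, $q$ or $C$. Define
\[
\Psi(B,\Lambda)=K\Lambda+T(B+\Lambda^r)^{1/r-1}+T\rho^B ,
\]
which depends on the class only through $r$ and $\rho$.

\begin{theorem}\label{thm:unknown}
Let $1\le B\le n/8$.
\begin{enumerate}
\item[(a)] For every $\Lambda\ge1$, the policy $\pi=\pi(B,1,\Lambda)$ has $A(\pi,B)\lesssim_C\Psi(B,\Lambda)$ on every class $\cH(p,q,C)$.
\item[(b)] For every policy $\pi$, there is a single $\Lambda\ge1$ such that $A(\pi,B)\gtrsim_C\Psi(B,\Lambda)$ on every class $\cH(p,q,C)$.
\end{enumerate}
\end{theorem}

For a given burn-in, the choice $\Lambda=n^{1/r}$ attains \eqref{eq:Bc} knowing only $\min\{p,2\}$. That knowledge cannot be dropped. Suppose that a policy has $B=O(\log n)$ and $A=O(\sqrt{KT})$ on a kurtosis class. Then $\Lambda=O(\sqrt n)$ in part~(b). On a class with $p<2$, its coefficient is therefore at least of order $Tn^{-(p-1)/2}$, while the optimum for $B\ge B_c$ is $Tn^{-(p-1)/p}$.

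The horizon is not needed to attain the threshold.

\begin{corollary}\label{cor:anytime}
For each $(p,q,C)$, there are a constant $c$ and a policy that does not use $T$ such that, for all $T\ge K$ and $\cF\in\cH^K$,
\[
\Reg\le c\,\sigma K^{1-1/r}T^{1/r}+(B_c+c)\sum_i\Delta_i .
\]
\end{corollary}

\section{Conclusion}
We have determined the trade-off between the gap-free term and the burn-in under a moment-ratio bound. The critical burn-in is known up to an additive constant, and the regret coefficient below it is known to first order. We have not optimized the hidden constants or determined the leading constant for $B\ge B_c$. Nor have we treated the nearly two-point classes with $C<2$.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}
Let $x=\epsilon/(1-\epsilon)\le1$. Then $b_k(\epsilon)=(1-\epsilon)[\epsilon(1+x^{k-1})]^{1/k}$, so
\[
\phi(\epsilon)=\epsilon^{-\gamma}\frac{(1+x^{p-1})^{1/p}}{(1+x^{q-1})^{1/q}}\in\big[\tfrac12\epsilon^{-\gamma},\,\epsilon^{-\gamma}\big].
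\]
Put $t_k=x^{k-1}/(1+x^{k-1})$, so that $t_p\le t_q\le1/2$. Since $d\log\epsilon/d\log x=1-\epsilon$,
\[
-\frac{d\log\phi}{d\log x}=\gamma(1-\epsilon-t_q)+\Big(1-\frac1p\Big)(t_q-t_p)\ge\gamma\Big(\frac12-\epsilon\Big).
\]
Together with $\phi(1/2)=1$, these displays prove the claims about $\phi$ and $N$. Since $d\log x/d\epsilon\ge1/\epsilon$, they also give, for $0<y\le1$,
\begin{equation}\label{eq:quad}
\log\frac{\phi(y\epsilon_*)}{\phi(\epsilon_*)}\ge\frac\gamma2\int_y^1\frac{1-t}{t}\,dt\ge\frac\gamma4(1-y)^2 .
\end{equation}

For a nondegenerate distribution in $\cH$, the map $y\mapsto\log\sigma_{1/y}$ is convex on $[1/p,1]$ by H\"older's inequality. Its chord over $[1/p,1/q]$ has slope at least $-\log N$, because $C^{1/p}\le N^\gamma$. Moving the endpoints to the right, to $1/k$ and $1/j$, cannot decrease the slope. This is \eqref{eq:interp}.\qed

\medskip
We record two consequences of $\epsilon_*\le1/2$ for later use:
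\begin{equation}\label{eq:rho}
\rho^B\ge e^{-2B/N},\qquad\text{and}\qquad\rho^B\ge1/4\ \text{ if }B\le N .
\end{equation}

\section{Proof of Lemma~\ref{lem:hidden}}
On $\cF_0$, some arm $i\ge2$ has a pull count $s$ with $\E s\le B$. Run $\pi$ on both instances with the same internal randomness, which determines $s$. Given this randomness, the first $s$ rewards of the modified arm are all zero with probability $(1-\epsilon)^s$. In that case the two runs coincide.

In the modified instance, every other arm has gap between $\epsilon x-1$ and $\epsilon x$. The regret is therefore at least $(\epsilon x-1)\E[(T-s)(1-\epsilon)^s]$. The function $s\mapsto(T-s)(1-\epsilon)^s$ is convex and decreasing on $[0,T]$, so Jensen's inequality gives the first claim. The modified arm lies in $\cH$ because $\phi(\epsilon)\le\phi(\epsilon_*)$.

If \eqref{eq:goal} holds with a finite $A$, then the hypothesis on $\cF_0$ holds, since $\sigma=0$ there. Applying \eqref{eq:goal} to the modified instance gives
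\[
A\,x\,b_q(\epsilon)+B(K-1)\epsilon x\ge(\epsilon x-1)(T-B)(1-\epsilon)^B .
\]
Divide by $x$ and let $x\to\infty$. This yields $A\ge\psi(\epsilon)[T(1-\epsilon)^B-KB]$, which is \eqref{eq:hidden}.\qed

\section{Proof of Lemma~\ref{lem:close}}\label{app:close}
Let $0<\beta\le1$ satisfy $\beta^{1-p/q}\le C/2$, and let $P_\beta=(1-\beta)\delta_0+\frac\beta2(\delta_{-1}+\delta_1)$. It has mean zero and $\sigma_k=\beta^{1/k}$, so it lies in $\cH$. We claim that for every $\nu\ge1/\beta$ there is $Q\in\cH$, with mean $\mu$, such that
\begin{equation}\label{eq:pair}
\mu=c_0\,\beta(\beta\nu)^{1/r-1},\qquad\sigma_q(Q)\le2\beta^{1/q},\qquad \mathrm{KL}(P_\beta,Q)\le\frac1{32\nu},
\end{equation}
where $c_0>0$ depends only on $p$.

Define $\eta\in(0,1/6)$ by $\big(\frac{1+2\eta}{1-2\eta}\big)^p=2$. We construct $X'\sim Q$ from $X\sim P_\beta$.
\begin{itemize}
\item If $p\ge2$, change the value $-1$ to $1$ with probability $t=(\eta/2)^p(\beta\nu)^{-1/2}$. Then $\mu=\beta t$, and the divergence is $-\frac\beta2\log(1-t^2)\le\beta t^2\le1/(32\nu)$.
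\item If $p<2$, let $\epsilon=1/(64\nu)\le\beta$, and add $\eta(\beta/\epsilon)^{1/p}$ to $X$ independently with probability $\epsilon$. Then $\mu=\eta\beta(64\beta\nu)^{1/p-1}$. Since $Q\ge(1-\epsilon)P_\beta$, the divergence is at most $-\log(1-\epsilon)\le2\epsilon$.
\end{itemize}
In both cases $\|X'-X\|_k\le\eta\beta^{1/k}$ for $k\in\{q,p\}$. Hence $|\sigma_k(Q)-\beta^{1/k}|\le2\eta\beta^{1/k}$. By the choice of $\eta$, we get $Q\in\cH$ and \eqref{eq:pair}.

Take $\nu=n$. Take $\beta=1$ if $q\ge2$, and $\beta=\max\{1/n,(C/2)^{-q/(p-q)}\}\asymp1/\min\{n,N\}$ otherwise. When all arms have distribution $P_\beta$, some arm has at most $n$ expected pulls. Replace its distribution by $Q$.

By the chain rule, the divergence between the two laws of the history is at most $n\,\mathrm{KL}(P_\beta,Q)\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The modified arm therefore has at most $n+T/8\le5T/8$ expected pulls, and the regret is at least $3\mu T/8$. Since $B\sum_i\Delta_i\le BK\mu\le\mu T/8$, any $A$ in \eqref{eq:goal} satisfies
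\[
A\ge\frac{\mu T}{8\beta^{1/q}}=\frac{c_0}{8}\,T\,n^{1/r-1}\beta^{1/r-1/q}\gtrsim T\omega(n).
\]
\qed

\section{Proof of Lemma~\ref{lem:ball}}
We first prove a stable form of the fact that no atom has mass above $\rho$. For a Borel set $I$, a point $x$ and $\delta\ge0$,
\begin{equation}\label{eq:atom}
\E\big[|X-x|^q\,\I(X\in I)\big]\le(\delta\sigma_q)^q\quad\Longrightarrow\quad F(I)\le\rho+4\epsilon_*\sqrt{\delta/\gamma}.
\end{equation}
Let $\epsilon=1-F(I)$. The conclusion is trivial unless $\epsilon<\epsilon_*$ and $\delta\le1/4$, so assume both.

Let $X'$ equal $\E[X\mid X\in I]$ when $X\in I$, and $X$ otherwise. It is a conditional expectation of $X$, so it has mean $\theta$ and $\sigma_k(X')\le\sigma_k$ for every $k\ge1$. Also $\|X-X'\|_q\le2\delta\sigma_q$, whence $\sigma_q(X')\ge(1-2\delta)\sigma_q>0$. In particular $\epsilon>0$. Put
\[
y_0=\big|\E[X\mid X\in I]-\theta\big|,\qquad y_1=\E\big[|X-\theta|^q\mid X\notin I\big]^{1/q}.
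\]
Since $X-\theta$ has mean zero, $(1-\epsilon)y_0\le\epsilon y_1$. By Jensen's inequality,
\[
\frac{\sigma_p(X')}{\sigma_q(X')}\ge\frac{[(1-\epsilon)y_0^p+\epsilon y_1^p]^{1/p}}{[(1-\epsilon)y_0^q+\epsilon y_1^q]^{1/q}} .
\]
The derivative of the logarithm of the right-hand side with respect to $\log y_0$ is
\[
\frac{1-\epsilon}{1-\epsilon+\epsilon(y_1/y_0)^p}-\frac{1-\epsilon}{1-\epsilon+\epsilon(y_1/y_0)^q},
\]
which is nonpositive for $0<y_0\le y_1$. The right-hand side is therefore smallest at $y_0=\epsilon y_1/(1-\epsilon)$, where it equals $\phi(\epsilon)$. Thus $\phi(\epsilon)\le\phi(\epsilon_*)/(1-2\delta)$. By \eqref{eq:quad},
\[
\frac\gamma4\Big(1-\frac\epsilon{\epsilon_*}\Big)^2\le-\log(1-2\delta)\le4\delta ,
\]
which proves \eqref{eq:atom}.

For any $I$ with $0<\epsilon\le1/2$, the inequalities $(1-\epsilon)y_0^q+\epsilon y_1^q\le\sigma_q^q$ and $(1-\epsilon)y_0\le\epsilon y_1$ also give
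\begin{equation}\label{eq:cheb}
\big|\E[X\mid X\in I]-\theta\big|\le\psi(\epsilon)\,\sigma_q .
\end{equation}

Now condition on $X_1=x$. Let $I=[x-w,x+w]$, $V_j=|X_j-x|/w$ and $t=\E[V_2^l\,\I(V_2\le1)]$. We have
\[
\I(W\le w)\le e\prod_{j=2}^Be^{-V_j^l}\,\I(V_j\le1).
\]
The factors are independent. Since $e^{-y}\le1-y/2$ on $[0,1]$, each has mean at most $F(I)-t/2$.

If $t\ge2\epsilon_*$, this mean is at most $\rho$. Otherwise, $l\le q$ gives $\E[|X-x|^q\I(X\in I)]\le w^qt\le2w^q/N$. Then \eqref{eq:atom} applies with $\delta=2w/(\sigma_qN^{1/q})$. As $\rho\ge1/2$, in both cases the mean is at most $\rho\exp(8\epsilon_*\sqrt{\delta/\gamma})$. Raise this to the power $B-1$, and use $1/\rho\le2$ and $8\sqrt2\le12$.\qed

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
Let $D=\min\{Z_1,\Delta_2+Z_2\}$. In the second stage, the largest index is always at least $\theta_1-D$. If an arm $i\ge2$ has $s_i=s_i(T)>B$, its last pull therefore shows that
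\[
(s_i-1)(\Delta_i-D)\le\Gamma_i+S_i^* .
\]
Let $\mathcal E=\{Z_1>\Delta_2/2\}$. Outside $\mathcal E$, we have $\Delta_i-D\ge\Delta_i/2$. In all cases, then,
\begin{equation}\label{eq:path}
(s_i-1)\Delta_i\le2(\Gamma_i+S_i^*)+s_iD\,\I_{\mathcal E}.
\end{equation}
Arm $i$ has at most $s_i-1$ pulls in the second stage, and the first stage costs $B\sum_i\Delta_i$. It remains to bound $\E[D\,\I_{\mathcal E}]$. We have
\[
D\,\I_{\mathcal E}\le\xi+\min\{\zeta,\Delta_2\}\I_{\mathcal E}+\min\{\zeta,Z_2\}.
\]
The middle term vanishes if $\Delta_2=0$. Otherwise its mean is at most
\[
\int_0^{\Delta_2}\min\Big\{\frac{a'}z,\frac{2a}{\Delta_2}\Big\}dz\le\int_0^{\Delta_2}\sqrt{\frac{2aa'}{z\Delta_2}}\,dz\le3\sqrt{aa'} .
\]
By independence, the last term has mean at most $\int_0^\infty\sqrt{a'/z}\,\min\{1,a/z\}\,dz=4\sqrt{aa'}$. For the final statement, take $\xi=0$ and $\zeta=Z_1$.\qed

\section{Proof of Lemma~\ref{lem:core}}
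\emph{Maximal inequalities.} We use the von Bahr--Esseen inequality \cite{vBE}: martingale differences satisfy $\E|\sum_jd_j|^k\le2\sum_j\E|d_j|^k$ for $1\le k\le2$. Since $S(s)/s$ is a reverse martingale, Doob's inequality gives, for every $B\ge1$,
\begin{equation}\label{eq:rev}
\wk Z\le\Big\|\sup_{s\ge B}\frac{|S(s)|}s\Big\|_{\mathrm w}\le\frac{\E|S(B)|}{B}\le2\sigma_kB^{1/k-1}\qquad(1\le k\le2).
\end{equation}
For $g,z>0$, group the times $s$ according to $2^jg\le g+zs<2^{j+1}g$. Doob's inequality then gives
\begin{equation}\label{eq:line}
\PP\big(\exists s:\ -S(s)>g+zs\big)\le\sum_{j\ge0}\frac{2\sigma_r^r\,2^{j+1}g/z}{(2^jg)^r}\lesssim\frac{\sigma_r^r}{z\,g^{r-1}} .
\end{equation}
In this proof, $\lesssim$ hides constants depending on $l$, $r$ and $u$. We also use $\wk V\le\E V$ and $\wk{V_1+\dots+V_k}\le k\sum_j\wk{V_j}$.

Let
\[
H=\{B^{-1/l}W\le\sigma_l/16\}=\{W\le\tau m^{1/l}/16\}.
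\]
Note that $G\subseteq H$ and $B\ge2$.

\emph{Step 1: $H$ is rare.} Condition on $X_1=x$, and let $v=\|X-x\|_l$. Then $|\theta-x|\le v$ and $\sigma_l\le2v$. By \eqref{eq:hyp}, $\|X-x\|_u\le3M^{1/l-1/u}v$. The variables $V_j=|X_j-x|^l/v^l$, $j\ge2$, thus have mean $1$ and satisfy $\E V_j^{u/l}\le3^uM^{u/l-1}$.

Define $c_1$ by $c_1^{u/l-1}=2\cdot3^u$. Then $\E\min\{V_j,c_1M\}\ge1/2$. On $H$, we have $\sum_{j=2}^BV_j\le B/8\le(B-1)/4$. The multiplicative Chernoff bound for the truncated variables gives
\[
\PP(G)\le\PP(H)\le e^{-cm},\qquad c=1/(32c_1).
\]

\emph{Step 2: the pilot mean is accurate on $H$.} We show that, with $d$ a suitable absolute multiple of $\tau/M$,
\begin{equation}\label{eq:chi}
\chi:=\I_H(\theta-\overline X_B-d)_+\quad\text{satisfies}\quad\E\chi\le3\frac\tau Me^{-4m}.
\end{equation}
Write $Y_j=X_j-\theta$. Then $\E[|Y_1|\I(|Y_1|>\tau)]\le\sigma_l^l/\tau^{l-1}=\tau/M$. Fix $c_2$ with $2(c_2-1)^{-1/4}\le e^{-4}$.

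First suppose that $H$ occurs and $|Y_1|>c_2\tau$. At most $W^l/\tau^l\le B/16$ pilot rewards differ from $X_1$ by more than $\tau$. So at least $B/4$ of $|Y_2|,\dots,|Y_B|$ exceed $(c_2-1)\tau$. This last event is independent of $Y_1$. By Markov's inequality and a union bound, its probability is at most $2^B(c_2-1)^{-B/4}\le e^{-4m}$. Also $|\overline X_B-X_1|\le B^{-1/l}W\le\tau$, so $\chi\le2|Y_1|$. This case contributes at most $2(\tau/M)e^{-4m}$.

Next suppose that $H$ occurs and $|Y_1|\le c_2\tau$. Let $\widetilde Y_j$ be $Y_j$ clipped to $\pm(c_2+1)\tau$. Then
\[
\sum_{j\le B}|Y_j-\widetilde Y_j|\le\sum_{j\le B}\big(|X_j-X_1|-\tau\big)_+\le W^l/\tau^{l-1}\le m\tau .
\]
Unconditionally, $|\E\widetilde Y_j|\le\tau/M$ and $\E\widetilde Y_j^2\le(c_2+1)\tau^2/M$. Since $e^y\le1+y+e^{|y|}y^2$, it follows that $\E e^{-\widetilde Y_j/\tau}\le e^{c_3/M}$ for an absolute constant $c_3$. Using $y_+\le e^y$, we get
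\[
\E\Big(-\sum_{j\le B}\widetilde Y_j/\tau-(c_3+4)m\Big)_+\le e^{-4m}.
\]
With $d=(c_3+5)\tau/M$, this case contributes at most $(\tau/B)e^{-4m}$. This proves \eqref{eq:chi}.

\emph{Step 3: splitting the index.} Let
\[
J=\sup_{s\ge B}\frac{\big(S(B)-S(s)-\Gamma/2\big)_+}{s},\qquad\text{so that}\qquad Z\le\Big(\theta-\overline X_B-\frac\Gamma{2B}\Big)_++J .
\]
The increments $S(s)-S(B)$ are independent of the pilot sample, and $|S(s)-S(B)|/s\le|S(s)|/s+|S(B)|/B$. Hence \eqref{eq:rev} and \eqref{eq:line} give
\begin{equation}\label{eq:J}
z\,\PP(J>z\mid X_1,\dots,X_B)\lesssim\min\big\{\sigma_rB^{1/r-1},\ \sigma_r^r\,\Gamma^{1-r}\big\}.
\end{equation}
Put $\xi=\I_G\min\{d,(\theta-\overline X_B)_+\}$. Then $Z\le\xi+\zeta$, where
\[
\zeta=\chi+J\,\I_G+\Big[J+\Big(d-\frac\Gamma{2B}\Big)_+\Big]\I_{H\setminus G}+Z\,\I_{H^c}.
\]
Let $a_0=\tau^r/(M(\Lambda\sigma_l)^{r-1})$. The first term is bounded by \eqref{eq:chi}. We bound the other three in turn.
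\begin{itemize}
\item By \eqref{eq:J} and \eqref{eq:hyp}, $\wk{J\,\I_G}\lesssim(\tau/M)\,m^{1/r-1}\PP(G)$.
\item Outside $G$, we have $\Gamma\ge\Lambda\sigma_l/(16m^4)$. Hence $\sigma_r^r\Gamma^{1-r}\lesssim m^4a_0$ and $(d-\Gamma/(2B))_+\le d\,(2Bd/\Gamma)^{r-1}\lesssim m^5a_0$. By \eqref{eq:J} and Step~1, the third term has $\wk{\cdot}\lesssim m^5e^{-cm}a_0\lesssim a_0$.
\item Outside $H$, we have $\Gamma\ge\Lambda\sigma_l/16$. So \eqref{eq:line}, with $g=\Lambda\sigma_l/16$, gives $\wk{Z\,\I_{H^c}}\lesssim a_0$.
\end{itemize}
Adding the four bounds completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Lower bound.} By Lemma~\ref{lem:close}, it suffices to show that either $A^*(B)\gtrsim Th(B)$ or $h(B)\lesssim\omega(n)$. Let $\epsilon=\max\{\epsilon_*,1/(2B)\}$. Then
\[
\psi(\epsilon)\ge\tfrac12\epsilon^{1-1/q}\gtrsim\min\{B,N\}^{1/q-1},\qquad(1-\epsilon)^B\ge\tfrac12\rho^B .
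\]
If $B/n\le\rho^B/4$, then \eqref{eq:hidden} gives $A^*(B)\gtrsim Th(B)$. Suppose instead that $\rho^B<4B/n$.
\begin{itemize}
\item If $B\le N$, then \eqref{eq:rho} gives $B>n/16$. Hence $\min\{n,N\}\asymp n$ and $h(B)\lesssim n^{1/q-1}\lesssim\omega(n)$.
\item If $B>N$, then $\rho^B\le(e^{-B/N}\cdot4B/n)^{1/2}\le2(N/n)^{1/2}$. Since $\omega(n)=N^{1/\bar q-1}(N/n)^{1-1/r}$, we get $h(B)\le2\omega(n)$.
\end{itemize}

\emph{Upper bound.} Let $l=\bar q$ and $\Lambda=n\omega(n)$. By Jensen's inequality, $\E\Gamma_i\le2\Lambda\sigma$.

The process $t\mapsto S_i(s_i(t))$ is a martingale. For $1<k\le2$, the Doob and von Bahr--Esseen inequalities bound $\E S_i^*$ by a constant $c_k$ times $\sigma_k(F_i)(\E s_i(T))^{1/k}$. For $k=1$, the same bound follows from the triangle inequality. By concavity,
\begin{equation}\label{eq:Sstar}
\sum_i\E S_i^*\le c_kKn^{1/k}\max_i\sigma_k(F_i).
\end{equation}
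Take $k=\bar q$ if $n\le N$. Otherwise take $k=r$ and use \eqref{eq:interp} with $j=\bar q$. In both cases, $\sum_i\E[\Gamma_i+S_i^*]\lesssim\sigma T\omega(n)$.

By Lemma~\ref{lem:regret}, it remains to prove that each arm satisfies
\begin{equation}\label{eq:Z}
\wk Z\lesssim\sigma_q\big[\omega(n)+h(B)\big].
\end{equation}
A point mass has $Z=0$, so assume $\sigma_q>0$. If $q\le2$, take $u=p$ and $M=N$. If $q>2$, take $u=q$ and define $M$ by $\sigma_q=M^{1/2-1/q}\sigma_2$. By \eqref{eq:interp}, in both cases $1\le M\le N$, condition \eqref{eq:hyp} holds, and $\tau=\sigma_lM^{1/l}=\sigma_qM^{1/q}$.

If $B\le M$, then \eqref{eq:rev} and \eqref{eq:rho} give
\[
\wk Z\le2\sigma_lB^{1/l-1}=2\sigma_qB^{1/q-1}(B/M)^{1/l-1/q}\le8\sigma_qh(B).
\]

If $B>M$, apply Lemma~\ref{lem:core}. Here $\Lambda\sigma_l=\tau(n/M)^{1/r}$, so
\[
\frac{\tau^r}{M(\Lambda\sigma_l)^{r-1}}=\frac{\Lambda\sigma_l}{n}\le\sigma_q\,\omega(n).
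\]
Since $\tau\le\sigma_qN^{1/q}$ and $B/N\le m$, Lemma~\ref{lem:ball} with $w=\tau/(16m^3)$ gives $\PP(G)\lesssim\rho^B$. Also $e^{-2m}\le\rho^B$ by \eqref{eq:rho}. Therefore
\[
\wk Z\lesssim\sigma_q\,\omega(n)+\sigma_qM^{1/q-1}\min\{\rho^B,e^{-cm}\}.
\]
If $M\ge cN/4$, the last term is $\lesssim\sigma_qN^{1/q-1}\rho^B\le\sigma_qh(B)$. If $M<cN/4$, then $e^{-cm/2}\le\rho^B$ by \eqref{eq:rho}. The last term is then at most
\[
\sigma_qB^{1/q-1}\,m\,e^{-cm/2}\rho^B\lesssim\sigma_qh(B).
\]
This proves \eqref{eq:Z}.\qed

\section{Proof of Theorem~\ref{thm:exact}}
Along the sequence, $n\to\infty$ and $B=O(\log n)$. So both $B/n$ and $\omega(n)$ are $O(\rho^{B_c})=o(\rho^B)$. The lower bound is now \eqref{eq:hidden} with $\epsilon=\epsilon_*$.

For the upper bound, eventually $N<B\le n/8$. Use Lemma~\ref{lem:regret} with the decomposition of $Z_1$ from Lemma~\ref{lem:core} and the parameters of Appendix~\ref{app:main}. (If arm~1 is a point mass, take $\xi=\zeta=0$.) The estimates of that appendix give
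\[
\sum_i\E[\Gamma_i+S_i^*]=o(\sigma T\rho^B),\qquad a=O(\sigma\rho^B),\qquad a'=o(\sigma\rho^B),
\]
where the last uses $m\ge B/N\to\infty$. All three are uniform over $\cH^K$. It remains to show that $\E\xi\le(1+o(1))\psi(\epsilon_*)\rho^B$, uniformly over $F\in\cH$ with $\sigma_q=1$.

Let $w=\tau/(16m^3)\le N^4B^{-3}$, $I_x=[x-w,x+w]$ and $f(x)=F(I_x)$. On $G$, all pilot rewards lie in $I_{X_1}$. Hence
\[
\E\xi\le\int\big(|\theta-x|+w\big)f(x)^{B-1}\,dF(x).
\]
Fix $\epsilon\in(\epsilon_*,1/2)$. The points with $f(x)<1-\epsilon$ contribute at most $(1+w)(1-\epsilon)^{B-1}=o(\rho^B)$.

For the remaining points, the intervals $I_x$ have mass above $1/2$ and so intersect pairwise. These points therefore lie in one interval of length $2w$. By \eqref{eq:atom}, every interval of that length has mass at most $\rho+O(B^{-3/2})$. The integral of $f^{B-1}$ over the remaining points is thus at most $(1+o(1))\rho^B$.

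At each such point, $1-f(x)\in[\epsilon_*-o(1),\epsilon]$, and \eqref{eq:cheb} gives $|\theta-x|\le\psi(1-f(x))+w$. Since $\psi$ is continuous, letting $\epsilon\downarrow\epsilon_*$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:unknown}}
(a) Take $l=1$, $u=p$ and $M=N$, so that $\tau=N\sigma_1$. Condition \eqref{eq:hyp} follows from \eqref{eq:interp} with $j=1$.

If $B>N$, Lemma~\ref{lem:ball} gives $\PP(G)\lesssim_C\rho^B$, and Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:Zuni}
\wk Z\lesssim_C\sigma\big(\Lambda^{1-r}+\rho^B\big).
\end{equation}
If $B\le N$, the same bound follows from \eqref{eq:rev} and \eqref{eq:rho}. By \eqref{eq:rev}, we also have $\wk Z\lesssim_C\sigma B^{1/r-1}$.

Lemma~\ref{lem:regret}, the bound $\E\Gamma_i\le2\Lambda\sigma$ and \eqref{eq:Sstar} with $k=r$ now give $A(\pi,B)\lesssim_C\Psi(B,\Lambda)+Kn^{1/r}$. If $\Lambda^r\ge n$, the last term is at most $K\Lambda$. Otherwise it is at most $2T(B+\Lambda^r)^{1/r-1}$.

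(b) Consider the instances whose arms are all translates of $P_1=\frac12(\delta_{-1}+\delta_1)$. They lie in every class and have $\sigma=1$ for every $q$. Let $A_0\ge0$ be the least coefficient for which $\pi$ satisfies \eqref{eq:goal} on them. If $A_0=\infty$, there is nothing to prove. Otherwise put $\Lambda=\max\{1,A_0/K\}$.

Fix a class and write $A=A(\pi,B)$. Then $A\ge A_0$, and Theorem~\ref{thm:main} gives $A\gtrsim_CTn^{1/r-1}+T\rho^B$. Since $Tn^{1/r-1}\ge K$, this accounts for the first and third terms of $\Psi$.

For the second term, let $\nu=L(B+\Lambda^r)$, where the constant $L\ge1$ satisfies $1/L+4L^{-1/r}/c_0\le1$. If $\nu>n$, the term is $\lesssim Tn^{1/r-1}$ and we are done. Otherwise take $Q$ and $\mu=c_0\nu^{1/r-1}$ from \eqref{eq:pair} with $\beta=1$.

Give arm~1 the distribution $P_1$ shifted by $\mu/2$, and give all other arms $P_1$. By the definition of $A_0$, some arm $i\ge2$ has
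\[
\E s_i(T)\le B+\frac{2A_0}{(K-1)\mu}\le B+\frac{4\Lambda}{\mu}\le\nu .
\]
Replace its distribution by $Q$. As in Appendix~\ref{app:close}, it then has at most $\nu+T/8\le5T/8$ expected pulls. All other arms have gaps in $[\mu/2,\mu]$, and $\sigma\le2$. Thus $2A+\mu T/8\ge3\mu T/16$, which gives
\[
A\ge\mu T/32\gtrsim T(B+\Lambda^r)^{1/r-1}.
\]
\qed

\section{Proof of Corollary~\ref{cor:anytime}}
In epoch $k=0,1,\dots$, use the parameters
\[
B_k=1+\Big\lceil\Big(1-\frac1r\Big)\frac{k\log2}{\log(1/\rho)}\Big\rceil,\qquad l=1,\qquad\Lambda_k=2^{k/r}.
\]
Keep all past rewards. First bring the total count of every arm up to at least $B_k$. Then play the largest index for $K2^k$ steps. The epoch ends by time $T_k=KB_k+K2^{k+1}\lesssim_CK2^k$.

Inequality \eqref{eq:path} holds at the last index pull of each arm $i\ge2$ in the epoch. The rest of Appendix~\ref{app:regret} therefore applies to these pulls, with $T_k$ in place of $T$. By \eqref{eq:Sstar} and \eqref{eq:Zuni}, their expected regret is $\lesssim_C\sigma K2^{k/r}$.

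Every epoch begun by time $T\ge K$ has $2^k\le2T/K$. Summing over these epochs gives the first term. The remaining pulls number at most $B_k\le B_c+O(1)$ per arm, where $k$ is the last such epoch.\qed

\end{document}
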